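# Approximating Minimum Fill-In within a Factor of $O(n^{2/3}\log^2 n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum fill-in problem asks for the fewest edges whose addition makes a graph chordal. The approximation algorithms that grew out of multicommodity flow bound the total size of the chordal graph, original edges included. For the added edges alone, the best published ratio on general graphs is $8\phi$, where $\phi$ is the optimum. On graphs with $n$ vertices, this guarantee can be of order $n$.

We give a deterministic polynomial-time algorithm with ratio $O(n^{2/3}\log^2 n)$ on every unweighted undirected graph. To our knowledge, it is the first with a ratio sublinear in $n$.

The ratio follows from a tradeoff. For any integer $1\le\delta\le n$, the algorithm makes the graph chordal by deleting $O(\phi\delta^{-1}\log^2 n)$ vertices and adding $O(\phi\delta^2\log^2 n)$ edges.

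## 1 Introduction

Gaussian elimination on a sparse symmetric matrix creates new nonzero entries, and their number depends on the order of the pivots. Choosing the best order is equivalent to adding as few edges as possible to the graph of the matrix so that it becomes *chordal*, meaning that every cycle of length at least four has a chord [15]. This is the *minimum fill-in problem*. It is NP-hard [16], and it has no approximation scheme unless P = NP [4].

Our main result is the following. (All graphs are simple, undirected and unweighted. The input graph $G$ has $n\ge 4$ vertices and $m$ edges, and $\phi$ is its minimum fill-in.)

**Theorem 1.1** There is a deterministic polynomial-time algorithm that makes any graph chordal by adding $O(\phi\, n^{2/3}\log^2 n)$ edges.

The factor $n^{2/3}$ comes from a small set of vertices that the algorithm gives up on and joins to everything. In matrix terms, these rows are treated as dense and eliminated last. If they are counted separately, the dependence on $n$ is polylogarithmic.

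**Theorem 1.2** There is a deterministic polynomial-time algorithm that, given $G$ and an integer $1\le\delta\le n$, finds a set $X$ of $O(\phi\delta^{-1}\log^2 n)$ vertices and a set of $O(\phi\delta^2\log^2 n)$ edges whose addition makes $G-X$ chordal.

Chordalization was an early application of concurrent flow. Klein, Agrawal, Ravi and Rao [11] approached it through the cut algorithms of Leighton and Rao [13]. Leighton, Makedon, Plotkin, Stein, Tardos and Tragoudas [12], whose paper is our starting point, showed how to compute the required flows and length functions quickly. The objective in this line of work is $m+\phi$, for which Agrawal, Klein and Ravi [1] obtain ratio $O(m^{1/4}\log^{3.5}n)$. Such a bound says little about the added edges when $m$ is much larger than $\phi$.

Natanzon, Shamir and Sharan [14] gave an algorithm that adds at most $8\phi^2$ edges, and a polylogarithmic approximation for graphs of bounded degree. No algorithm adds more than $n^2/2$ edges, so their general ratio is at most $\min\{8\phi,\,n^2/(2\phi)\}\le 2n$. Cao and Sandeep [4] describe it as the only approximation algorithm for this objective, and we know of no later published improvement for general graphs.

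The difficulty is that a graph with small fill-in may have only very large balanced separators. We therefore split it along a large *near-clique*, which we complete, together with a few vertices, which we delete. Completing a near-clique can be a mistake, and one wrong edge can raise the optimum greatly. However, the wrong edges of one split are all incident to a set of $O(\delta)$ vertices. We cannot identify these vertices, but we know a clique that contains them. A chordless cycle meets each clique at most twice, and this lets a linear program neutralize the mistakes at logarithmic cost.

Several ingredients come from earlier work.

- Separators consisting of an exact clique and a few other vertices were used for chordal vertex deletion by Jansen and Pilipczuk [9] and by Agrawal, Lokshtanov, Misra, Saurabh and Zehavi [2].
- Isolating $O(\phi)$ vertices that control the chordless cycles goes back to [10, 14]. The version we use, Lemma 3.1, is essentially the characterization of Berry, Golumbic and Lipshteyn [3].
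- Our length function is a spreading metric in the sense of [6], and we round it by region growing [13, 7].

We prove all these tools in the forms we need. What is new is the use of near-cliques and the treatment of the errors they cause.

Our result falls short of a polylogarithmic ratio, which is the natural goal. Theorem 1.1 improves the worst case, and the bound of [14] remains better when $\phi$ is below about $n^{2/3}$. Linear programs are solved exactly, by the ellipsoid method when they have exponentially many constraints [8]. We do not optimize the running time.

## 2 Preliminaries and Definitions

For a vertex set $C$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$, and let $N[C]=C\cup N(C)$. A *non-edge* is a pair of distinct nonadjacent vertices. Cliques may be empty, and to *complete* a set is to add all non-edges inside it. A vertex is *simplicial* if its neighbors form a clique.

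A *hole* is an induced cycle of length at least four, so a graph is chordal exactly when it has no hole. A *triangulation* of a graph is a chordal supergraph on the same vertices. Chordality is preserved by deleting a vertex, and by adding a vertex adjacent to all others. We use the theorem of Dirac [5] that a chordal graph is either complete or has two nonadjacent simplicial vertices.

**Lemma 2.1** Let $Q$ be a clique of a graph $J$. Every hole has at most two vertices in $Q$. If $J[N[C]]$ is chordal for every component $C$ of $J-Q$, then $J$ is chordal.

*Proof:* A hole contains no triangle, so it meets $Q$ in at most two vertices. If there are two, they are consecutive. The remaining vertices form a path in one component $C$ of $J-Q$, and the hole lies in $N[C]$. ∎

We need a separator theorem in which the objects to be balanced are pairs of vertices. A set $C$ *owns* a pair if one end is in $C$ and the other is in $N[C]$.

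**Lemma 2.2** Let $H$ be chordal, and let $M$ be a set of pairs of its vertices. There is a clique $B$ such that each component of $H-B$ owns at most $|M|/2$ pairs of $M$.

*Proof:* Start with $B=\emptyset$, and suppose that a component $C$ of $H-B$ owns more than $|M|/2$ pairs. The set $N(C)\subseteq B$ is a clique.

We claim that some $v\in C$ is adjacent to all of $N(C)$. By Dirac's theorem, $H[N[C]]$ has a simplicial vertex $s\in C$. If $|C|>1$, then $s$ has a neighbor in $C$, and that neighbor is adjacent to all other neighbors of $s$. Hence $C-s$ is connected, and every vertex of $N(C)$ has a neighbor in it. Delete $s$ and repeat until one vertex of $C$ remains. This vertex is $v$.

Replace $B$ by the clique $N(C)\cup\{v\}$. Each new component is either a proper subset of $C$ or disjoint from $N[C]$. A component of the second kind owns no pair owned by $C$, so it owns fewer than $|M|/2$ pairs. Any component that still violates the bound is therefore smaller than $C$, and the process terminates. ∎

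For the rest of the paper, fix $\delta$ and put

$$D=1+\lceil\log_{3/2}n^2\rceil,\qquad \rho=12\delta^2D. \tag{1}$$

A vertex set $Q$ is a *near-clique* if each of its vertices is in at most $3\delta$ non-edges inside $Q$.

## 3 Relaxed Chordality Conditions

A *hole cover* of a graph is a vertex set containing an end of every edge that lies on a hole. A graph is chordal exactly when the empty set is a hole cover. More generally, hole covers determine where added edges can be confined.

**Lemma 3.1** Let $P$ be a graph.

(a) The ends of the edges added by any triangulation of $P$ form a hole cover.

(b) Given a hole cover $Z$, one can find in polynomial time a triangulation whose added edges all have both ends in $Z$.

*Proof:* (a) Let $uv$ be an edge of a hole. In the triangulation, take a shortest cycle through $uv$ among the vertices of this hole. It has no chord, so it is a triangle $uvt$. One of $ut$ and $vt$ is an added edge.

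(b) While there is a hole, we add at least one edge inside $Z$ and keep $Z$ a hole cover.

Choose a vertex $b$ on a hole, taking $b\notin Z$ if possible. The vertices of that hole outside $N[b]$ lie in one component $K$ of $P-N[b]$. Put $S=N(K)\subseteq N(b)$. The set $S$ contains both neighbors of $b$ on the hole, so it is not a clique.

Let $ss'$ be any non-edge in $S$. A shortest $s$–$s'$ path with interior in $K$ forms a hole together with $b$. If $b\notin Z$, then $s,s'\in Z$ because $Z$ covers $bs$ and $bs'$. If $b\in Z$, then by the choice of $b$ every vertex on a hole is in $Z$, and again $s,s'\in Z$. So completing $S$ adds only edges inside $Z$.

Now consider a hole created by completing $S$. It contains a new edge $ss'$, and by Lemma 2.1 it has no other vertex in $S$. Its remaining vertices lie in one component of $P-S$. There are two distinct components of $P-S$ in each of which every vertex of $S$ has a neighbor: $K$, and the component containing $b$. The hole avoids one of them. Replace $ss'$ by a shortest path with interior in that component. The result is a hole of $P$ containing all edges of the new hole except $ss'$. Thus $Z$ covers those edges, and it also covers $ss'$. ∎

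Our algorithm will produce graphs whose hole covers become small only after an unknown set $U$ is deleted. The next theorem handles this situation when the relevant part of $U$ lies in a few known cliques.

**Theorem 3.2** Let $\mathcal P$ be a family of graphs on subsets of $V(G)$. For each $P\in\mathcal P$, let $Y_P$ be a given union of at most $D$ cliques of $P$. In polynomial time one can find a set $X'$, and a hole cover $Z_P$ of each $P-X'$, with the following guarantee.

Suppose that $U\subseteq V(G)$, that $Z_P^*$ is a hole cover of $P-(U\cap Y_P)$ for each $P$, and that $\delta|U|+\sum_P|Z_P^*|\le\Phi$. Then

$$|X'|\le 4D\Phi/\delta,\qquad \sum_P|Z_P|\le4\Phi .$$

*Proof:* Use nonnegative variables $x_v$ for $v\in V(G)$ and $z_{P,v}$ for $v\in V(P)$. Minimize $\delta\sum_vx_v+\sum_{P,v}z_{P,v}$ subject to

$$z_{P,u}+z_{P,v}+\sum_{y\in C\cap Y_P}x_y\ \ge\ 1 \tag{2}$$

for every $P$, every hole $C$ of $P$, and every edge $uv$ of $C$.

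We first show how to find a violated constraint for given $P$ and $uv$. Remove the edge $uv$ and all common neighbors of $u$ and $v$. Give each $y\in Y_P$ length $x_y$ and all other vertices length zero. Among the shortest $u$–$v$ paths, take one with fewest vertices. It is induced and has at least three edges, so with $uv$ it forms a hole. Conversely, every hole through $uv$ gives a $u$–$v$ path in this graph. The program can therefore be solved in polynomial time.

The indicator vectors of $U$ and of the sets $Z_P^*$ are feasible, so the optimum is at most $\Phi$. From an optimal solution, define

$$X'=\{v:x_v\ge 1/(4D)\},\qquad Z_P=\{v\in V(P)\setminus X':z_{P,v}\ge1/4\}.$$

The two size bounds follow. By Lemma 2.1, a hole of $P-X'$ has at most $2D$ vertices in $Y_P$, so its sum in (2) is at most $1/2$. Each of its edges $uv$ then satisfies $z_{P,u}+z_{P,v}\ge1/2$, and has an end in $Z_P$. ∎

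## 4 Solving the Fill-In Problem

A graph with a small hole cover can be triangulated cheaply by Lemma 3.1. We split the input repeatedly until this applies to every part. Section 4.1 gives the procedure, Section 4.2 bounds its mistakes, and Section 4.3 totals its cost.

### 4.1 Splitting into Pieces

A *split* of a graph $P$ is a pair $(Q,T)$ of disjoint vertex sets in which $Q$ is a near-clique. To carry it out, delete $T$ and complete $Q$, obtaining a graph $J$. The *children* of $P$ are the graphs $J[N[C]]$, where $C$ ranges over the components of $J-Q$. Each non-edge of the child for $C$ has an end in $C$, so no two children share a non-edge.

Call a set $A$ *exceptional* for $P$ if $P-A$ has a triangulation that adds at most $\delta$ edges at each vertex. The following theorem is proved in Section 5.

**Theorem 4.1** There is a polynomial-time procedure SPLIT that, given a graph $P$ with at most $n$ vertices and with $\mu$ non-edges, returns a split $(Q,T)$ such that:

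1. every child has at most $2\mu/3$ non-edges;
2. $|T|=O((|A|+\delta)\log n)$ for every exceptional set $A$.

Procedure TRIANGULATE (Figure 1) maintains a set $X$ of deleted vertices, a set $F$ of added edges, and a family of graphs called the *open pieces*. To *discard* a vertex is to put it in $X$ and remove it from every open piece $P$ and from the associated set $Y_P$.

```
TRIANGULATE(G, δ)
  X ← ∅; F ← ∅. The only open piece is G, with Y_G = ∅.
  Repeat for D rounds:
    Apply Theorem 3.2 to the open pieces, and discard X′.
    For each open piece P with |Z_P| ≤ ρ:
      Triangulate P by Lemma 3.1(b), put the added edges in F, and close P.
    For each remaining piece P of this round:
      (Q, T) ← SPLIT(P).
      Discard T, and put the non-edges of P inside Q in F.
      Replace P by its children P′, with Y_P′ = (Y_P ∪ Q) ∩ V(P′).
      (The children are first processed in the next round.)
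  Return X and the edges of F with no end in X.
```

Figure 1: Procedure TRIANGULATE

At the start of round $j$, each $Y_P$ is a union of at most $j-1$ cliques of $P$. Theorem 3.2 therefore applies.

**Lemma 4.2** After $D$ rounds no piece is open, and $(G+F)-X$ is chordal.

*Proof:* At the start of round $j$, each open piece has at most $(2/3)^{j-1}n^2/2$ non-edges. In round $D$ all pieces are therefore complete graphs. Theorem 3.2 with $\Phi=0$ shows that their covers are empty, so they are closed.

We maintain the following invariant: if each open piece is triangulated in any way, and the added edges are put into $(G+F)-X$, the result is chordal. It holds initially, and closing a piece preserves it.

It survives discarding a vertex $v$. Indeed, any triangulation of $P-v$ extends to $P$ by joining $v$ to the whole piece, and we may then apply the invariant and delete $v$.

It also survives a split. By Lemma 2.1, the completed set $Q$ and any triangulations of the children together triangulate $P-T$.

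When no piece is open, the invariant is the claim. ∎

### 4.2 Bounding the Mistakes

For the analysis, fix a triangulation $H$ of $G$ with $\phi$ added edges. Let $k_P$ be the number of non-edges of a piece $P$ that are edges of $H$. Non-edges of open pieces are non-edges of $G$, and no two open pieces share one. Hence at all times

$$\sum_{P\text{ open}}k_P\le\phi . \tag{3}$$

A piece may contain edges outside $H$. We associate with it a set $U_P\subseteq Y_P$ such that

$$P-U_P\ \text{ is a subgraph of }H. \tag{4}$$

Initially $U_G=\emptyset$, and discarded vertices are dropped from $U_P$. The algorithm does not know these sets. The next lemma shows that they grow slowly, however large the completed near-cliques are.

**Lemma 4.3** If (4) holds and $Q$ is a near-clique of $P$, then there is a set $U'\subseteq Q$ with $|U'|\le3\delta$ such that $Q\setminus(U_P\cup U')$ is a clique of $H$.

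*Proof:* If $Q\subseteq U_P$, take $U'=\emptyset$. Otherwise let $q$ be a simplicial vertex of $H[Q\setminus U_P]$. Let $U'$ consist of the vertices of $Q-q$ that are not adjacent to $q$ in $P$. By (4), every vertex of $Q\setminus(U_P\cup U')$ other than $q$ is adjacent to $q$ in $H$. Since $q$ is simplicial, this set is a clique of $H$. ∎

When $P$ is split, give each child $P'$ the set $U_{P'}=(U_P\cup U')\cap V(P')$. Then (4) and $U_{P'}\subseteq Y_{P'}$ continue to hold. Each round contributes at most $3\delta$ vertices to such a set, so

$$|U_P\cup U'|\le3\delta D . \tag{5}$$

Let $U$ be the union of all the sets $U'$ created so far, and define the potential

$$\Phi=2\phi+\delta|U| .$$

**Lemma 4.4** In every round, $|X'|\le24D\phi/\delta$ and $\sum_P|Z_P|\le24\phi$, and at most $24\phi/\rho$ pieces are split.

*Proof:* Take $U$ and $\Phi$ at the start of the round. Since $U_P\subseteq U\cap Y_P$, the restriction of $H$ triangulates $P-(U\cap Y_P)$ with at most $k_P$ added edges. By Lemma 3.1(a), that graph has a hole cover of size at most $2k_P$. By (3), Theorem 3.2 applies with the current $\Phi$. It gives

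$$|X'|\le4D\Phi/\delta,\qquad \sum_P|Z_P|\le4\Phi .$$

A piece is split only if $|Z_P|>\rho$, so there are at most $4\Phi/\rho$ splits. Each raises the potential by at most $3\delta^2$. By (1), the total increase in the round is at most

$$12\delta^2\Phi/\rho=\Phi/D .$$

The potential starts at $2\phi$, so it never exceeds $2\phi(1+1/D)^D\le6\phi$. Substituting this bound proves the lemma. ∎

### 4.3 Putting It Together

*Proof of Theorem 1.2:* We first count the vertices discarded in one round. When $P$ is split, let $A_P$ consist of $U_P$ and all vertices incident to more than $\delta$ of the pairs counted by $k_P$. The restriction of $H$ shows that $A_P$ is exceptional. By (5),

$$|A_P|\le3\delta D+2k_P/\delta .$$

Sum over the pieces split in the round. By (1), (3) and Lemma 4.4,

$$\sum_P(|A_P|+\delta)\le4\delta D\cdot\frac{24\phi}{\rho}+\frac{2\phi}{\delta}=\frac{10\phi}{\delta}.$$

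By Theorem 4.1, the sets $T$ have total size $O(\phi\delta^{-1}\log n)$. The same bound holds for $X'$. Over $D$ rounds, $|X|=O(\phi\delta^{-1}\log^2n)$.

Next we count edges. At most $\phi$ edges of $F$ belong to $H$, so it suffices to count the others.

- Closing a piece adds at most $|Z_P|^2\le\rho|Z_P|$ edges.
- In a split, every added edge outside $H$ has an end in $U_P\cup U'$. Each vertex of $Q$ receives at most $3\delta$ edges. By (5), there are at most $9\delta^2D\le\rho<|Z_P|$ such edges.

A round thus adds at most $\rho\sum_P|Z_P|\le24\rho\phi$ edges outside $H$. Hence

$$|F|\le\phi+24\rho D\phi=O(\phi\delta^2\log^2n).$$

The output is chordal by Lemma 4.2. By Lemma 4.4 there are polynomially many splits, each with at most $n$ children, so the running time is polynomial. ∎

*Proof of Theorem 1.1:* Apply Theorem 1.2, and join each vertex of $X$ to all other vertices. The result is a triangulation of $G$ with

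$$O\big(\phi\,(n/\delta+\delta^2)\log^2n\big)$$

added edges. Take $\delta=\lceil n^{1/3}\rceil$. ∎

## 5 Implementing One Call of SPLIT

It remains to prove Theorem 4.1. We may assume that $P$ is nonempty. Fix an exceptional set $A$, and a triangulation $H'$ of $P-A$ that adds at most $\delta$ edges at each vertex. These are used only in the analysis.

Section 5.1 lists near-cliques that almost contain every clique of $H'$. Section 5.2 computes a length function for each of them, and Section 5.3 rounds it to a split.

### 5.1 Listing Near-Cliques

For $S\subseteq V(P)$, let $\tau(S)$ be the minimum of $\sum_{v\in S}x_v$ over $x\ge0$ subject to

$$\sum_{u\in S:\ uv\text{ a non-edge}}\max\{0,\,1-x_u-x_v\}\le\delta\qquad\text{for every }v\in S. \tag{6}$$

With one extra variable per non-edge, this is a linear program. From an optimal solution, define $S^\circ=\{v\in S:x_v<1/3\}$.

**Lemma 5.1** The set $S^\circ$ is a near-clique, and $|S\setminus S^\circ|\le3\tau(S)$. If $S\setminus A$ is a clique of $H'$, then $\tau(S)\le|A|$.

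*Proof:* A non-edge inside $S^\circ$ contributes more than $1/3$ to (6) at each of its ends, so $S^\circ$ is a near-clique. Each vertex of $S\setminus S^\circ$ contributes at least $1/3$ to the objective.

For the last claim, let $x$ be the indicator vector of $S\cap A$. Only non-edges inside $S\setminus A$ contribute to (6). All of them are added by $H'$, so there are at most $\delta$ at each vertex. ∎

We now imitate a perfect elimination ordering. Start with $R=V(P)$. While $R\ne\emptyset$, choose $v\in R$ minimizing $\tau(N[v]\cap R)$, where the neighborhood is taken in $P$. Put $(N[v]\cap R)^\circ$ on the list, and remove $v$ from $R$. This produces at most $n$ near-cliques.

**Lemma 5.2** For every clique $B$ of $H'$, some listed set $Q$ satisfies $|B\setminus Q|\le\delta+3|A|$.

*Proof:* We claim that the minimum at each step is at most $|A|$. If $R\subseteq A$, this follows from Lemma 5.1. Otherwise take a simplicial vertex $s$ of $H'[R\setminus A]$. The set $(N[s]\cap R)\setminus A$ is a clique of $H'$, and Lemma 5.1 applies again.

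We may assume $B\neq\emptyset$. Let $v$ be the first vertex of $B$ to be chosen. At that step $B\subseteq R$, and at most $\delta$ vertices of $B$ lie outside $N[v]$. Passing from $N[v]\cap R$ to the listed set loses at most $3|A|$ more. ∎

### 5.2 Finding a Length Function

Fix a listed set $Q$, and let $\ell$ assign a nonnegative length to each vertex of $P$. The length of a path is the sum over its vertices, including its ends.

For $r\notin Q$ and any vertex $a$, let $\mathrm{dist}_\ell(r,a)$ be the least length of an $r$–$a$ path in which no vertex other than $a$ belongs to $Q$. It is infinite if no such path exists. Let $M_Q$ be the set of non-edges of $P$ with at least one end outside $Q$. We minimize $W=\sum_v\ell(v)$ subject to

$$\sum_{ab\in M_Q}\max\{0,\,1-\mathrm{dist}_\ell(r,a)-\mathrm{dist}_\ell(r,b)\}\le\mu/2\qquad\text{for every }r\notin Q. \tag{7}$$

This is a linear program of polynomial size. Replace the distances by variables $d_{r,a}$, with $d_{r,r}\le\ell(r)$ and with $d_{r,a}\le d_{r,u}+\ell(a)$ for every edge $ua$ such that $u\notin Q$. Then add one variable for each term of (7). The program is feasible, since $\ell\equiv1$ satisfies it.

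**Lemma 5.3** For some listed set $Q$, the optimum is at most $4|A|+\delta$.

*Proof:* Apply Lemma 2.2 to $H'$ and the non-edges of $P-A$, obtaining a clique $B$. Choose $Q$ by Lemma 5.2. Let $\ell$ be $1$ on $A\cup(B\setminus Q)$ and $0$ elsewhere. Then $W\le4|A|+\delta$, and it remains to check (7).

Let $r\notin Q$. If $\ell(r)=1$, every term is zero. Otherwise $r$ lies in a component $C$ of $H'-B$.

Suppose that $\mathrm{dist}_\ell(r,a)=0$, and take a path attaining this distance. Its vertices outside $Q$ form an initial segment that avoids $A\cup B$, so they lie in $C$. Also $a\notin A$. Hence $a\in N_{H'}[C]$, and $a\in C$ if $a\notin Q$.

A term of (7) is nonzero only when both of its distances are zero. In that case it equals $1$, and its non-edge is owned by $C$ in $H'$. There are at most $\mu/2$ such non-edges. ∎

### 5.3 Rounding the Lengths

**Lemma 5.4** Given a near-clique $Q$ and a solution of (7) with total length $W$, one can find in polynomial time a set $T$ with

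$$|T|\le\big(20+40\ln(n+1)\big)W$$

such that every child of the split $(Q\setminus T,\,T)$ has at most $2\mu/3$ non-edges.

*Proof:* First put in $T$ every vertex with $\ell(v)\ge1/20$, including those in $Q$. There are at most $20W$ of them. Let $L=P-Q-T$.

While $L$ is nonempty, choose a vertex $r$ in it, and let $d(v)$ be the distance from $r$ to $v$ in $L$. For $1/20\le t\le1/10$, define a ball and its boundary by

$$B_t=\{v:d(v)\le t\},\qquad \Gamma_t=\{v:d(v)-\ell(v)\le t<d(v)\}.$$

The ball contains $r$, and its neighbors in $L$ all belong to $\Gamma_t$. We claim that some $t$ satisfies

$$|\Gamma_t|\le20\ln(n+1)\Big(W/n+\sum_{v\in B_t\cup\Gamma_t}\ell(v)\Big). \tag{8}$$

If $W=0$, then $\Gamma_t$ is empty. Otherwise consider

$$\mathrm{vol}(t)=W/n+\sum_{v\in B_t}\ell(v)+\sum_{v\in\Gamma_t}\big(t-d(v)+\ell(v)\big).$$

This function is continuous and piecewise linear, with right derivative $|\Gamma_t|$. It lies between $W/n$ and $(n+1)W/n$, and it is at most the last factor in (8). If (8) failed for all $t$, then $\ln\mathrm{vol}(t)$ would grow by more than $\ln(n+1)$ on an interval of length $1/20$. This is impossible, which proves the claim.

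There are $O(n)$ different pairs $(B_t,\Gamma_t)$, so we can find one satisfying (8). Add $\Gamma_t$ to $T$, remove $B_t\cup\Gamma_t$ from $L$, and continue. There are at most $n$ steps, and the removed sets are disjoint. Summing (8) gives the bound on $|T|$.

Finally, consider the child for a component $C$ of $P-Q-T$. The set $C$ lies in one ball, with center $r$, say. Each $a\in C$ has $\mathrm{dist}_\ell(r,a)\le1/10$. Every other vertex $b$ of the child is adjacent to $C$ and has $\ell(b)<1/20$, so $\mathrm{dist}_\ell(r,b)\le3/20$.

Each non-edge of the child has an end in $C$. It therefore belongs to $M_Q$ and contributes at least $1-1/10-3/20=3/4$ to constraint (7) for $r$. So the child has at most $(4/3)(\mu/2)=2\mu/3$ non-edges. ∎

*Proof of Theorem 4.1:* SPLIT builds the list of Section 5.1. For each listed set, it solves (7) and applies Lemma 5.4. It returns the split with the smallest $T$.

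A subset of a near-clique is a near-clique, so the result is a split, and Lemma 5.4 gives the first property. Lemmas 5.3 and 5.4 give $|T|=O((|A|+\delta)\log n)$. The procedure never uses $A$, so this bound holds for every exceptional set. ∎
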